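# The Capacity of Database Matching under Adaptive Queries and Local Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matching of two correlated databases whose entries can only be accessed through queries. There are $n=2^{mR+o(m)}$ members. Each member's two entries consist of $m$ i.i.d. attribute pairs, drawn from a known law with finite mutual information. Every query concerns a single entry, but may depend on all earlier answers from both databases. Each entry of database $s$ either answers at most $mb_s$ yes/no queries, or is protected by local differential privacy with parameter $mb_s\ln2$. In the second case we assume $2^{o(m)}$ queries per entry on average. We prove that the matching capacity is

$$C(b_1,b_2)=\max\big\{\min\{F_1(b_1),b_2\},\ \min\{F_2(b_2),b_1\}\big\},$$

where $F_1$ and $F_2$ are the two information bottleneck functions of the attribute law. Below this rate, a two-stage scheme matches almost every member. Above it, every adaptive scheme matches a vanishing fraction. We also determine the total number of yes/no queries needed to match a given fraction of the members.

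## I. Introduction

Removing identifiers from a database does not protect its members if the entries can be linked to a second, correlated database. A common defense is to withhold the entries and answer only a limited number of questions about each one, possibly with added noise. An attacker will then choose the questions adaptively, using what was learned from one database to interrogate the other. The data holder needs to know how much each entry can safely reveal.

The limits of matching with unrestricted access are well understood. Cullina, Mittal and Kiyavash [1] studied exact recovery. Shirani, Garg and Erkip [2] showed that the threshold for matching almost all members is a growth rate equal to the mutual information rate. Later work treats Gaussian attributes [3], synchronization errors [4] and several databases [5]. For restricted access, Carey et al. [6] showed that an $\varepsilon$-locally private release identifies a random member with probability at most $e^\varepsilon/n$. This bound ignores the noise between the databases and is vacuous once $\varepsilon\ge\ln n$.

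In this paper, we determine the matching capacity under restricted access for the I.I.D. database model of [2], with discrete or continuous attributes of finite mutual information. Each query must concern one entry, and the average number of queries per entry must be subexponential in the entry length. The order and form of the queries are otherwise arbitrary. In particular, subject to that bound, the model includes fully interactive local differential privacy [7], [8].

The optimal attack is simple. It obtains a compressed description of every entry of one database, and then asks each entry of the other which description fits it. This is essentially the identification scheme of Tuncel [9] and of Westover and O'Sullivan [10], which is closely related to the test of Ahlswede and Csiszár [11]. The converses in these works concern encoders fixed in advance. Our contribution is a converse for adaptive schemes.

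The natural approach to such a converse would be to argue that an attacker who finds a match can also verify it, and then to bound the performance of interactive tests against independence. This approach cannot give the capacity. Interaction helps such tests [12], and in Section VII we give sources for which finding matches requires an arbitrarily larger budget than verifying one.

We show instead that the attacker cannot adapt the queries about an entry to the answers of its *partner* until those answers almost single out the member. The difficulty is that the queries depend on the whole history, so concentration bounds for fixed sets do not apply. We therefore simulate the attack from a random half of the members, chosen independently of the attack. This device is in the spirit of symmetrization in learning theory [13].

Sections II and III give the notation and the model, and Section IV collects basic facts. Section V presents the matching scheme and Section VI the converse. Section VII evaluates the capacity in examples, and Section VIII concludes.

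## II. Notation

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. All alphabets are standard Borel. Bold letters denote vectors of length $m$. The letter $P$ denotes the law $P_{XY}^{m}$, as well as its marginals and conditionals. Information densities are written $i(\cdot\,;\cdot)$, and $h$ is the binary entropy function. We write $D(Z|Z'\,\|\,\mu)$ for the expected divergence of the law of $Z$ given $Z'$ from $\mu$, where $\mu$ may depend on $Z'$. Limits are taken as $m\to\infty$.

## III. Problem Formulation

Fix a law $P_{XY}$ with $I:=I(X;Y)<\infty$.

**Definition 1 (Correlated Databases).** Member $k\in[n]$ has entries $(\mathbf X_k,\mathbf Y_k)\sim P$, independently of the other members. Position $k$ of the first database holds $\mathbf X_k$. Position $j$ of the second holds $\mathbf Y_{\Theta(j)}$, where $\Theta$ is an independent uniform permutation. The growth rate is $R=\lim\frac1m\log n\in(0,\infty)$.

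**Definition 2 (Adaptive Scheme).** A query specifies a database, a position, a channel $W$ from entries to a finite set of answers, and a reference law $W_0$ on that set. The answer is obtained by passing the entry at that position through $W$.

A scheme chooses each query as a function of the earlier answers. It stops after $Q$ queries, where $\mathbb EQ\le n2^{o(m)}$, and outputs a map $\widehat\Theta:[n]\to[n]$. Member $k$ is *matched* if $\widehat\Theta(\Theta^{-1}(k))=k$. The *accuracy* is the expected fraction of matched members.

**Definition 3 (Budgets).** The *loss* of an entry $\mathbf z$ that has given answers $a_1,\dots,a_d$ is

$$\ell=\max\Big\{0,\ \sum_{t=1}^d\log\frac{W^{(t)}(a_t|\mathbf z)}{W_0^{(t)}(a_t)}\Big\}.$$

A scheme has budgets $(b_1,b_2)$ if, almost surely, the loss of an entry of database $s$ never exceeds $mb_s$.

**Remark 1.** Definition 3 includes two standard restrictions.

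- *Yes/no queries.* Let each query ask whether the entry lies in a given set, and let $W_0$ be a fair coin. The loss is then the number of queries made to the entry.
- *Local privacy.* Suppose that changing one entry of database $s$ changes the probability of any initial segment of the answers by a factor of at most $e^{\varepsilon_s}$. Take $W_0=W(\cdot|\mathbf z_0)$ for a fixed $\mathbf z_0$. The scheme then has budgets $b_s=\varepsilon_s/(m\ln 2)$.

**Remark 2.** Coin tosses made by the attacker can be fixed by averaging, so we take the choice of queries to be deterministic. The model can also be read as a distributed one, in which $2n$ terminals each hold one entry and communicate over a public blackboard.

## IV. Preliminaries

**Definition 4 (Bottleneck Functions [14], [15]).** For $b\ge0$, let

$$F_1(b)=\sup\{I(V;Y):\ V-X-Y\text{ is Markov},\ I(V;X)\le b\}.$$

Define $F_2$ by exchanging $X$ and $Y$, and put

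$$C(b_1,b_2)=\max\big\{\min\{F_1(b_1),b_2\},\ \min\{F_2(b_2),b_1\}\big\}.$$

Each $F_s$ is nondecreasing, is concave by time sharing, and satisfies $0\le F_s(b)\le b$. Hence it is $1$-Lipschitz. Finite quantization shows that $F_s(b)\to I$ as $b\to\infty$. In particular, $F_s$ is strictly increasing wherever it is below $I$.

**Definition 5 (Trace).** The trace of an entry at a given time is the likelihood function $\mathbf z\mapsto\prod_tW^{(t)}(a_t|\mathbf z)$ of its answers so far. We write $A_k$ for the trace of $\mathbf X_k$ and $B_k$ for that of $\mathbf Y_k$.

For yes/no queries, a trace is the indicator of the set of values consistent with the answers. In general we write $\mu(A)=\int A\,d\mu$, and define

$$\iota(A;\mathbf y)=\log\frac{P(A|\mathbf y)}{P(A)},\qquad \iota(B;\mathbf x)=\log\frac{P(B|\mathbf x)}{P(B)}.$$

A scheme has only countably many possible traces, so these quantities are almost surely finite for each member's own traces and entries.

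The *outcome* $\omega$ consists of the entries, the permutation $\Theta$ and all the answers. In terms of the final traces, its law is

$$\mathbb P(d\omega)=\frac1{n!}\prod_{k=1}^nP(d\mathbf x_k,d\mathbf y_k)\,A_k(\mathbf x_k)B_k(\mathbf y_k).\tag{1}$$

This law treats the two databases symmetrically. Every statement below therefore also holds with their roles exchanged.

**Lemma 1 (Change of Measure).** Suppose that a random procedure, which may abort, produces an outcome whose law is at least $\Lambda(\omega)\mathbb P(d\omega)$. Then $\mathbb E\log\Lambda\le0$.

*Proof.* We have $\mathbb E\Lambda\le1$. Apply Jensen's inequality. ∎

Our procedures abort whenever an instruction cannot be carried out. We will also use, for $0\le g\le n$,

$$\frac{n!}{(n-g)!}\ge(n!)^{g/n}\ge(n/e)^g.\tag{2}$$

## V. Database Matching Scheme

Suppose that $R<\min\{F_1(b_1),b_2\}$. Choose $V-X-Y$ and constants $b',b''$ and $\delta>0$ such that

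$$I(V;X)<b'<b''<b_1,\qquad I(V;Y)>R+\delta.$$

For $1\le l\le\lceil2^{mb''}\rceil$, draw independent codewords $\mathbf V(l)\sim P_V^m$ and independent uniform variables $\xi_l\in[0,1]$. The *two-stage scheme* is as follows.

1. Ask each $\mathbf X_k$ for the first index $c_k$ such that $\xi_{c_k}\le2^{i(\mathbf V(c_k);\mathbf X_k)-mb'}\le1$.
2. Ask each entry $\mathbf y$ of the second database for the first $k$ such that $i(\mathbf V(c_k);\mathbf y)>\log n+\delta m$, and label the entry with this $k$.

In either stage, the answer is "none" if no index qualifies.

**Theorem 1.** If $R<C(b_1,b_2)$, there are schemes with budgets $(b_1,b_2)$ whose accuracy tends to one. They can be chosen to use only yes/no queries, or to be locally private with $\varepsilon_s=mb_s\ln2$.

*Proof.* Assume first that $R<\min\{F_1(b_1),b_2\}$, and average over the codebook. The first stage is rejection sampling. Given $\mathbf x$, each trial succeeds with probability $2^{-mb'}\pi(\mathbf x)$, where $\pi(\mathbf x)$ is the probability of $\{i(\mathbf V;\mathbf x)\le mb'\}$ under $P^m_{V|X}(\cdot|\mathbf x)$. The accepted codeword has this conditional law, restricted to that event and normalized.

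By the law of large numbers, $\pi(\mathbf X_k)\to1$ in probability. Thus the law of $(\mathbf V(c_k),\mathbf X_k,\mathbf Y_k)$ is within $o(1)$ of $P_{VXY}^m$ in total variation. The true partner therefore passes the test of the second stage with probability $1-o(1)$.

For $l\ne k$, the codeword $\mathbf V(c_l)$ is independent of $\mathbf Y_k$. By Markov's inequality, it passes with probability at most $2^{-\delta m}/n$. Hence the expected number of wrong answers in the second stage is $o(n)$. Fix a codebook for which this holds.

Each entry of database $s$ reports one of at most $2^{m(b_s-\delta')}$ values, for some $\delta'>0$. This value can be read with at most $mb_s$ yes/no queries. Alternatively, it can be reported by randomized response with parameter $mb_s\ln2$, which alters it with probability at most $2^{-m\delta'}$.

If instead $R<\min\{F_2(b_2),b_1\}$, exchange the databases. The entries of the first database then point to positions of the second, and $o(n)$ wrong pointers spoil only $o(n)$ labels. ∎

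## VI. Converse

**Theorem 2.** If $R>C(b_1,b_2)$, the accuracy of every sequence of adaptive schemes with budgets $(b_1,b_2)$ tends to zero.

The proof rests on three lemmas. The first shows that matching requires informative traces.

**Lemma 2.** Let $G=G(\omega)$ be a set of matched members. Let $B_k$ and $\ell_k$ be the final trace and loss of $\mathbf Y_k$. Then

$$\mathbb E\sum_{k\in G}\big(\log n-\iota(B_k;\mathbf X_k)\big)\le4n,\qquad \mathbb E\sum_{k\in G}(\log n-\ell_k)\le4n.$$

*Proof.* Consider the following procedure. Guess $G$ and $J=\Theta^{-1}(G)$ uniformly among the subsets of $[n]$. Draw every $\mathbf X_k$, and draw $\mathbf Y_k$ for $k\notin G$, from the true law. Place these $\mathbf Y_k$ at the positions outside $J$ in uniformly random order.

Now run the scheme. At a position in $J$ with current trace $B$, give the answer leading to trace $B'$ with probability $P(B')/P(B)$. Answer all other queries from the entries. At the end, set $\Theta=\widehat\Theta$ on $J$. For $k\in G$, draw $\mathbf Y_k$ from $B_k(\mathbf y)P(d\mathbf y|\mathbf X_k)/P(B_k|\mathbf X_k)$.

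Count only the runs whose guesses agree with the outcome produced. By (1), Lemma 1 applies with

$$\Lambda=4^{-n}\frac{n!}{(n-|G|)!}\prod_{k\in G}\frac{P(B_k)}{P(B_k|\mathbf X_k)}.$$

The first bound follows from (2) and $2+\log e<4$.

For the second bound, answer the queries in $J$ from their reference laws, and finally draw $\mathbf Y_k$ from $P(\cdot|\mathbf X_k)$. The factor of member $k$ in $\Lambda$ is then at least $2^{-\ell_k}$. ∎

We next examine members at intermediate times. A *selection* is a set $G$ of members together with integers $d_k\ge1$ for $k\in G$, such that $\mathbf X_k$ is queried at least $d_k$ times. Both $G$ and the $d_k$ may depend on the entire outcome. Let $A_k^*$ and $B_k^*$ be the traces of member $k$ just after the $d_k$-th query to $\mathbf X_k$. Let $\ell_k^*$ be the loss of $\mathbf X_k$ at that time.

Let $K$ be an independent uniform member, and suppose that $p=\mathbb P(K\in G)>0$. We write $(\mathbf X^*,\mathbf Y^*,A^*,\ell^*,d^*)$ for the quantities of member $K$, conditioned on $K\in G$. Note that

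$$\text{the law of }(\mathbf X^*,\mathbf Y^*)\text{ is at most }P/p.\tag{3}$$

Let $\tilde Y$ be a finite quantization of $Y$, applied to each attribute. For $S\subseteq[m]$, let $O_k=(\mathbf X_k,\tilde Y_{k,S})$, where $\tilde Y_{k,S}$ lists the quantized attributes of $\mathbf Y_k$ in $S$. Put

$$\Delta=8+6\log(3+2\,\mathbb EQ/n)=o(m).$$

The next lemma is the main step. It concerns an entry whose partner has not yet revealed enough to be identified. The trace of such an entry says almost nothing about the entry beyond its own answers. Given the entry, it also says almost nothing about a block of the partner.

**Lemma 3.** Suppose that $P(B_k^*|O_k)\le nP(B_k^*)$ for all $k\in G$. Then:

(a) if $S=\emptyset$, then $D(\mathbf X^*|A^*\,\|\,P)\le\mathbb E\ell^*+\Delta/p$;

(b) $D\big(\tilde Y_S^*|\mathbf X^*,A^*\,\|\,P(\cdot|\mathbf X^*)\big)\le\Delta/p$.

*Proof.* We begin with (b). Let $f(\tilde y_S|\mathbf x,A)$ be the density of the law of $\tilde Y^*_S$ given $(\mathbf X^*,A^*)$, relative to $P(\tilde y_S|\mathbf x)$. For $k\in G$, put

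$$g_k=\log f(\tilde Y_{k,S}|\mathbf X_k,A_k^*).$$

We must show that $\mathbb E\sum_{k\in G}g_k\le n\Delta$.

*Step 1: a simulation.* Fix $T\subseteq[n]$ and let $G'=G\setminus T$. The following procedure postpones the choice of the partners of the members in $G'$.

1. Guess $G'$ and $J=\Theta^{-1}(G')$ uniformly among the subsets of $[n]$, and abort if the guess of $G'$ meets $T$. For $k\in G'$, guess $d_k$, choosing the value $d$ with probability $1/(d(d+1))$.
2. Draw every $\mathbf X_k$, and draw $\mathbf Y_k$ for $k\notin G'$, from the true law. Place these $\mathbf Y_k$ outside $J$ in uniformly random order. Call the positions in $J$ *empty*. The values $O_l$ for $l\in T$ are now known. Define a law on entries of the second database by
$$\nu=\frac{nP+\sum_{l\in T}P(\cdot|O_l)}{n+|T|}.$$
3. Run the scheme. At an empty position with trace $B$, give the answer leading to $B'$ with probability $\nu(B')/\nu(B)$. Answer all other queries from the entries.
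4. For $k\in G'$, interrupt the run just after the $d_k$-th query to $\mathbf X_k$. Draw $\tilde Y_{k,S}$ from $f(\cdot|\mathbf X_k,A_k^*)P(\cdot|\mathbf X_k)$. Give each empty position, with current trace $B$, the weight
$$w_k(B)=\frac{P(B|O_k)}{n\nu(B)}\,\mathbf 1\{P(B|O_k)\le nP(B)\}.$$
Let $Z_k$ be the total weight, and choose an empty position with probability $w_k(B)/Z_k$. Fill it with $\mathbf Y_k$ drawn from $B(\mathbf y)P(d\mathbf y|O_k)/P(B|O_k)$, and resume the run.

Count only the runs whose guesses agree with the outcome produced, and compare with (1). The answers given at the position of $k\in G'$ while it was empty have probability $\nu(B_k^*)$. Member $k$ therefore contributes the factor

$$\frac{2^{g_k}}{d_k(d_k+1)}\cdot\nu(B_k^*)\cdot\frac{w_k(B_k^*)}{Z_k}\cdot\frac1{P(B_k^*|O_k)}=\frac{2^{g_k}}{d_k(d_k+1)\,nZ_k},$$

where the equality uses the hypothesis of the lemma. The remaining factor is $4^{-n}n!/(n-|G'|)!$. Lemma 1 and (2) give

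$$\mathbb E\sum_{k\in G\setminus T}g_k\le4n+\mathbb E\sum_{k\in G\setminus T}\big(2\log(1+d_k)+\log(1+Z_k)\big).\tag{4}$$

*Step 2: averaging over $T$.* Now let $T$ be a uniformly random subset of $[n]$, independent of $\omega$. Condition on $\omega$. During the run, the positions of the second database take at most $n+Q$ traces, counted with multiplicity. These traces do not depend on $T$.

Fix one such trace $B$, and write $p_l=P(B|O_l)$. If $w_k(B)>0$, then $p_k\le nP(B)$, so that $2n\nu(B)\ge p_k+\sum_{l\in T}p_l$. Changing whether $k$ belongs to $T$ preserves the law of $T$. Hence, with the convention $0/0=0$,

$$\mathbb E_T\sum_{k\notin T}w_k(B)\le2\,\mathbb E_T\sum_{k\notin T}\frac{p_k}{p_k+\sum_{l\in T}p_l}=2\,\mathbb E_T\sum_{k\in T}\frac{p_k}{\sum_{l\in T}p_l}\le2.$$

Summing over the traces gives $\mathbb E\sum_{k\in G\setminus T}Z_k\le2(n+\mathbb EQ)$. Also $\sum_kd_k\le Q$. By concavity of the logarithm, the right side of (4) averages to at most

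$$4n+2n\log(1+\mathbb EQ/n)+n\log(3+2\,\mathbb EQ/n)\le n\Delta/2.$$

The left side averages to $\frac12\mathbb E\sum_{k\in G}g_k$. This proves (b).

*Step 3: part (a).* Let $f(\mathbf x|A)$ now be the density of the law of $\mathbf X^*$ given $A^*$, relative to $P$. For $k\in G'$, do not draw $\mathbf X_k$ in advance. Answer its first $d_k$ queries from their reference laws. At the interruption, draw $\mathbf X_k$ from $f(\mathbf x|A_k^*)P(d\mathbf x)$, and then choose the position and $\mathbf Y_k$ as before.

The same computation applies with $g_k=\log f(\mathbf X_k|A_k^*)-\ell_k^*$, and proves (a). ∎

The third lemma shows that an informative trace uses up part of the correlation between the two entries.

**Lemma 4.** For every selection,

$$I(\mathbf X^*;\mathbf Y^*|A^*)\le\mathbb E\big[i(\mathbf X^*;\mathbf Y^*)-\iota(A^*;\mathbf Y^*)\big]+\log\frac1p+2\log(1+\mathbb Ed^*),$$

where $i$ is the information density of $P$.

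*Proof.* Fix $k$ and $d$. Condition on $\Theta$, on all entries other than $\mathbf X_k$, and on the answers up to and including the $d$-th query to $\mathbf X_k$. If $A$ is its trace at that time, Bayes' rule shows that $\mathbf X_k$ has the law

$$\mu_{\mathbf Y_k,A}(d\mathbf x)=\frac{A(\mathbf x)P(d\mathbf x|\mathbf Y_k)}{P(A|\mathbf Y_k)}.$$

Let $f(\mathbf x|\mathbf y,A)$ be the density of the law of $\mathbf X^*$ given $(\mathbf Y^*,A^*)$, relative to $\mu_{\mathbf y,A}$. The expectation of $f(\mathbf X_k|\mathbf Y_k,A)$, over the event that the $d$-th query occurs, is at most one. Sum over $d$ with weights $1/(d(d+1))$ and average over $k$. This gives

$$\mathbb E\,\frac{f(\mathbf X^*|\mathbf Y^*,A^*)}{d^*(d^*+1)}\le\frac1p.$$

By Jensen's inequality, $\mathbb E\log f\le\log(1/p)+2\log(1+\mathbb Ed^*)$.

Finally, $I(\mathbf X^*;\mathbf Y^*|A^*)$ is at most the divergence of the law of $\mathbf X^*$ given $(\mathbf Y^*,A^*)$ from any law that depends only on $A^*$. For the law $A^*(\mathbf x)P(d\mathbf x)/P(A^*)$, this divergence equals $\mathbb E[\log f+i-\iota]$. ∎

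We now divide the matched members according to which of their entries first becomes identifiable.

**Proposition 1.** Fix $\eta>0$. The matched members can be divided into sets $G_1$, $G_2$ and a remainder of expected size $o(n)$, with the following property. There is a selection with set $G_1$ such that, along any subsequence on which $\mathbb E|G_1|/n$ is bounded away from zero:

(i) $F_1(\mathbb E\ell^*/m)\ge R-\eta-o(1)$;

(ii) the mean final loss of $\mathbf Y_K$, given $K\in G_1$, is at least $mR-o(m)$.

The same holds for $G_2$ with the databases exchanged.

*Proof. Step 1: the partition.* Choose finite quantizations with $I(X;\tilde Y)\ge I-\eta$ and $I(\tilde X;Y)\ge I-\eta$. Put

$$\sigma=\lceil\sqrt{m\Delta}\rceil,\qquad\gamma=\sqrt{m\sigma},\qquad\tau=\log n-\gamma.$$

Then $\Delta=o(\sigma)$, $\sigma=o(\gamma)$ and $\gamma=o(m)$, and $\tau>0$ for large $m$. Partition $[m]$ into at most $2m/\sigma$ blocks, each of size at most $\sigma$.

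Call member $k$ *regular* if $P(\tilde Y_{k,S}|\mathbf X_k)\ge2^{-\gamma}$ and $P(\tilde X_{k,S}|\mathbf Y_k)\ge2^{-\gamma}$ for every block $S$. A member fails to be regular with probability at most $m2^{O(\sigma)-\gamma}=o(1)$.

Say that $k$ is *exposed on side 1* when $\iota(A_k;\mathbf Y_k)>\tau$, and *exposed on side 2* when $\iota(B_k;\mathbf X_k)>\tau$. Both quantities start at zero, and a query changes at most one of them. Let $G_s$ consist of the regular matched members that are first exposed on side $s$.

By Lemma 2, the expected number of matched members that are never exposed is at most $4n/\gamma$. Thus the remainder has expected size $o(n)$. The second bound of Lemma 2 gives (ii).

For $k\in G_1$, let $d_k$ be the number of queries made to $\mathbf X_k$ at its first exposure. At that time $k$ is not exposed on side 2. Hence, for every block $S$ and for $S=\emptyset$,

$$P(B_k^*|O_k)\le\frac{P(B_k^*|\mathbf X_k)}{P(\tilde Y_{k,S}|\mathbf X_k)}\le2^{\tau+\gamma}P(B_k^*)=nP(B_k^*).$$

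So Lemma 3 applies to this selection.

*Step 2: reduction to one attribute.* Let $L$ be independent and uniform on $[m]$, and set

$$U=(L,A^*,X_1^*,\dots,X^*_{L-1}),\qquad\bar X=X_L^*,\qquad\bar Y=\tilde Y_L^*,$$

where subscripts now index attributes. The chain rule and Lemma 3(a) give

$$D(\bar X|U\,\|\,P_X)\le\mathbb E\ell^*/m+o(1).\tag{5}$$

Divergence from a product law is at least the sum of the divergences of the marginals. Apply this to Lemma 3(b) in each block, and use convexity to remove the conditioning on the later attributes of $\mathbf X^*$. Apply it also to (3). We obtain

$$D\big(\bar Y|\bar X,U\,\|\,P_{\tilde Y|X}(\cdot|\bar X)\big)\le\frac{2\Delta}{p\sigma}=o(1),\qquad D(\bar X\,\|\,P_X)\le\frac{\log(1/p)}m=o(1).\tag{6}$$

By (3) and the $L^1$ law of large numbers, $\mathbb E\,i(\mathbf X^*;\mathbf Y^*)=mI+o(m)$. Also $\iota(A^*;\mathbf Y^*)>\tau$ and $\mathbb Ed^*\le\mathbb EQ/(np)$. The chain rule and Lemma 4 therefore give

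$$I(\bar X;\bar Y|U)\le\frac1mI(\mathbf X^*;\mathbf Y^*|A^*)\le I-R+o(1).\tag{7}$$

*Step 3: an exact Markov chain.* Let $\psi$ be the density of $\bar X$ relative to $P_X$, and let $\delta=\int(1-\psi)^+dP_X$. By (6) and Pinsker's inequality, $\delta\to0$.

Take $(X,Y)\sim P_{XY}$. Given $X=x$, with probability $\min\{1,\psi(x)\}$ draw $V$ from the law of $U$ given $\bar X=x$. Otherwise set $V=\star$. Then $V-X-Y$ is Markov. By (6), the laws of $(V,X,\tilde Y)$ and $(U,\bar X,\bar Y)$ are within $o(1)$ in total variation.

The conditional entropy of a variable on a fixed finite alphabet is uniformly continuous in total variation. So (7) gives $I(X;\tilde Y|V)\le I-R+o(1)$, and therefore

$$I(V;Y)\ge I(V;\tilde Y)=I(X;\tilde Y)-I(X;\tilde Y|V)\ge R-\eta-o(1).\tag{8}$$

It remains to bound $I(V;X)=D(X|V\,\|\,P_X)$. The value $V=\star$ has probability $\delta$ and contributes at most $\delta\log(1/\delta)$. Let $\xi$ be a bit that equals one with probability $\min\{1,1/\psi(\bar X)\}$ given $(U,\bar X)$. The law of $(V,X)$ on $\{V\ne\star\}$ is that of $(U,\bar X)$ on $\{\xi=1\}$. The remaining values of $V$ thus contribute at most

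$$D(\bar X|U,\xi\,\|\,P_X)\le D(\bar X|U\,\|\,P_X)+h(\delta).$$

By (5), $I(V;X)\le\mathbb E\ell^*/m+o(1)$. Together with (8) and the Lipschitz property of $F_1$, this proves (i). ∎

*Proof of Theorem 2.* Suppose that the accuracy does not tend to zero, and fix $\eta>0$. Along some subsequence, one of $\mathbb E|G_1|/n$ and $\mathbb E|G_2|/n$ is bounded away from zero. In the first case, Proposition 1 and the budgets give $F_1(b_1)\ge R-\eta$ and $b_2\ge R$. In the second, they give $F_2(b_2)\ge R-\eta$ and $b_1\ge R$. Hence $C(b_1,b_2)\ge R-\eta$ for every $\eta>0$, a contradiction. ∎

The same argument applies when the attacker may distribute the queries unevenly. For $0<R<I$, let

$$\phi(R)=\min\{b:\ \max\{F_1(b),F_2(b)\}\ge R\}.$$

**Theorem 3.** Let $0<R<I$ and $0<\alpha\le1$. Among schemes that use yes/no queries and whose accuracy tends to $\alpha$, the infimum of $\limsup\mathbb EQ/(nm)$ is

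$$\alpha\big(R+\phi(R)\big).$$

*Proof.* Take $b>\phi(R)$, and assume by symmetry that $F_1(b)>R$. Apply the first stage of Section V to only $\lceil\alpha n\rceil$ entries. In the second stage, first ask each entry whether any description fits, and ask for the index only if one does. As in Theorem 1, the expected number of entries that answer wrongly is $o(n)$. The accuracy tends to $\alpha$, and $\mathbb EQ\le(\alpha b+\alpha R+o(1))nm$.

For the converse, we may assume that $\mathbb EQ=O(nm)$. Fix $\eta\in(0,R)$ and pass to a subsequence on which $\mathbb E|G_s|/n\to\alpha_s$ for $s=1,2$. Then $\alpha_1+\alpha_2=\alpha$. Losses now count queries. If $\alpha_s>0$, Proposition 1 shows that a member of $G_s$ receives on average at least $m\phi(R-\eta)-o(m)$ queries on side $s$, and at least $mR-o(m)$ on the other side. Sum over $G_1$ and $G_2$, and let $\eta\to0$. ∎

## VII. Special Cases

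### A. Discrete Attributes

For finite alphabets, $F_1(b)=I$ whenever $b\ge H(X)$. Hence $C(b_1,b_2)=I$ if $b_1\ge H(X)$ and $b_2\ge I$. This recovers the threshold of [2] for the I.I.D. model.

Suppose that $X$ is a fair bit and $Y$ differs from it with probability $\theta$. Mrs. Gerber's lemma [16] gives, for $0\le b\le1$,

$$F_1(b)=F_2(b)=1-h\big(\theta+(1-2\theta)h^{-1}(1-b)\big).$$

### B. Gaussian Attributes and Local Privacy

With a common budget $b$, the capacity is $\max\{F_1(b),F_2(b)\}$. For $0<R<I$, Theorems 1 and 2 therefore place the threshold for linkage under $\varepsilon$-local privacy at

$$\varepsilon\sim\frac{\phi(R)}{R}\,\ln n.$$

For jointly Gaussian attributes with correlation $\rho$, where $0<|\rho|<1$, both bottleneck functions equal $-\frac12\log\big(1-\rho^2(1-2^{-2b})\big)$ [17]. Thus

$$\phi(R)=-\frac12\log\Big(1-\frac{1-2^{-2R}}{\rho^2}\Big).$$

The factor $\phi(R)/R$ tends to $1/\rho^2$ as $R\to0$, and to infinity as $R\to I$.

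### C. Finding a Match and Verifying a Match

Let $r\ge2$ be a power of two. Let $\mathcal L$ and $\mathcal L'$ be independent lists, each consisting of $r$ independent uniform symbols from $[r^8]$. Let $Z$ and $Z'$ be the symbols at independent uniform positions of $\mathcal L$ and $\mathcal L'$, respectively. Set

$$X=(Z,\mathcal L'),\qquad Y=(\mathcal L,Z'),\qquad R=12\log r.$$

Here $I\ge14\log r>R$, so matching is possible with unrestricted access.

A proposed pair of entries is cheap to verify. Read the $m$ single symbols of each entry. Then ask each entry whether the other's symbols all appear in its corresponding lists. This takes $8m\log r+1$ queries per entry. A true pair always passes, and an independent pair passes with probability at most $r^{-14m}=o(1/n)$.

On the other hand, for any Markov chain $V-X-Y$,

$$I(V;Y)\le H(Z)+I(V;Z')\le8\log r+\frac1r\sum_{t=1}^rI(V;\mathcal L'_t)\le8\log r+\frac{I(V;X)}r.$$

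The last step uses the independence of the symbols of $\mathcal L'$. The same bound holds with $X$ and $Y$ exchanged. By Theorem 2, matching any positive fraction of the members requires $\max\{b_1,b_2\}\ge4r\log r$. This exceeds the budget used for verification by the arbitrarily large factor $r/2$.

## VIII. Conclusion

We have determined the matching capacity of I.I.D. databases under adaptive single-entry queries, with a strong converse. The same formula holds for yes/no queries and for local differential privacy with subexponentially many queries per entry. Two stages suffice for matching, even for sources on which exchanging information in both directions greatly reduces the cost of verification. The results do not cover the boundary rate $R=C(b_1,b_2)$, attributes with memory, or queries that combine several entries of a database.
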